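# Clustering Data Streams at All Times: Tight Bounds on Stored Points for Metric $k$–Median

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized one-pass algorithms that maintain an approximate $k$–Median solution for all prefixes of a stream simultaneously. The $n$ points come from a general metric space, distances can be measured only between points held in memory, and only stored points count as space. For $k\ge2$ and $s$ stored points, where $s/k$ is at least a suitable constant, we show that the best approximation factor is
$$\Theta\!\left(1+\frac{\log^+((\log n)/k)}{\log(s/k)}\right).$$
Hence no number of points depending only on $k$ yields a constant factor, while $O(k+k^{1-\epsilon}\log^\epsilon n)$ points yield a factor $O(1/\epsilon)$. Any fixed factor below 4 requires $\Omega(\log n)$ points. For $k=1$, the same statements hold with $\log\log n$ in place of $\log n$.

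## 1 Introduction

A data stream presents points $x_1,\dots,x_n$ of a metric space one at a time. The stream is fixed in advance and may contain repetitions. An algorithm with $s$ *cells* retains at most $s$ points between arrivals. It learns about the metric only by asking for distances among the retained points and the current one. It knows $n$, and we do not charge for its counters or other bookkeeping. This measure is appropriate when the points are large objects, such as documents or images.

After each arrival the algorithm names at most $k$ of the points seen so far. The cost of this answer is the sum of the distances from $x_1,\dots,x_t$ to their nearest named points, and $\mathrm{OPT}_t$ is the least possible cost. The algorithm *tracks* the stream with factor $\alpha\ge1$ if its answer costs at most $\alpha\,\mathrm{OPT}_t$ for every $t$.

Guha, Mishra, Motwani, and O'Callaghan [13] posed the problem of keeping a good clustering throughout a stream. Their deterministic algorithm achieves a factor $2^{O(1/\epsilon)}$ with $n^\epsilon$ cells, for small $k$. They contrasted $k$–Median with $k$–Center, for which $O(k)$ cells suffice. We show that this difference is real even for randomized algorithms, and we determine its size.

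**Related Work on Data Streams** The extra cost of being correct at all times has been studied for frequency moments by Huang, Tai, and Yi [14] and for distinct elements by Błasiok [1]. Repeating a hard input at growing scales is a familiar idea in that setting, and we use it here. Our algorithm also borrows the eviction principle of Misra and Gries [18], in which a full table makes all of its entries age.

**Related Work on Clustering** The $k$–Center algorithm mentioned above is due to Charikar, Chekuri, Feder, and Motwani [6]. For $k$–Median, Charikar, O'Callaghan, and Panigrahy [7] obtained a constant factor with high probability using $O(k\log^2n)$ points. They run Meyerson's online facility location algorithm [17] in phases. The space was later reduced to $O(k\log n)$ [3, 2], which is the best published bound we know for arbitrary orders and metrics. Less space suffices for nearly random orders [15] and in Euclidean space [9]. Streams that adapt to the algorithm's answers are studied in [8]; our streams do not adapt.

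Braverman, Lang, Levin, and Rudoy [2] prove a space lower bound for factors below 2. Chang [4, 5] determined the trade-off between distance queries and approximation for deterministic 1–Median. Costa and Farokhnejad [10] gave deterministic upper and lower bounds for general $k$. Our hard instances follow Chang's principle that heavily examined points can afterwards be declared outliers. We know of no earlier lower bound on stored points that grows with $n$ and applies to randomized algorithms with an arbitrary constant factor.

**Our Results** Logarithms are to base 2, and $\log^+y=\max(0,\log y)$. Put $\Lambda=\log n$ if $k\ge2$, and $\Lambda=\log\log n$ if $k=1$. For $s\ge1220k$, we prove that the best factor with which every stream can be tracked with probability $2/3$ is
$$\Theta\!\left(1+\frac{\log^+(\Lambda/k)}{\log(s/k)}\right).\tag{1}$$
With $k$ and $s$ fixed, this is $\Theta(\log\log n)$ for $k\ge2$ and $\Theta(\log\log\log n)$ for $k=1$. If the aspect ratio (the largest distance divided by the smallest nonzero one) is polynomial in $n$, then (1) holds with $\Lambda=\log\log n$ for every $k$.

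Sections 2–4 give the algorithm. Besides its cells, it uses $k\,\mathrm{polylog}(n)$ words of bookkeeping. Section 2 describes a deterministic method of finding centers among sampled points, Section 3 analyzes the sampling, and Section 4 removes the need to know the optimum cost.

Section 5, which can be read independently, proves the lower bound. It also gives explicit thresholds: for each fixed integer $H\ge2$, any fixed factor below $2H$ requires $\Omega(k(\Lambda/k)^{1/(H-1)})$ cells. For $k\ge2$ and unrestricted aspect ratio, the lower bound applies even to algorithms that answer only once, if their failure probability is below $n^{-1/2}$. The lower bounds concern general metrics accessed through distances, and we make no such claim for points given by coordinates.

## 2 Finding Centers in Small Space

The algorithm works in phases, each with a price $F>0$ that plays the role of the cost of one cluster. As in [17], a point is sampled with probability proportional to how badly it is served. However, a sampled point does not become a center. It casts a vote, and many votes are needed to open a center. The difficulty is to count the votes without storing the voters.

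Fix integers $q\ge2$ and $h\ge1$, and set
$$\tau=q^h,\qquad T=k\tau,\qquad \eta=\frac1{256h}.$$
The space will be $O(qk)$, the factor will be $O(h)$, and the failure probability will decay as $e^{-T}$.

### 2.1 Centers with Radii

A phase maintains a set $P$ of centers, initially empty. Each $z\in P$ has a radius $\rho_z>0$ and a weight, which counts the points assigned to it. Radii of this kind, and the replacement of a center by a nearby finer one, go back to Mettu and Plaxton [16] and Fotakis [11]. Define
$$\delta(x)=\min_{z\in P}\,\bigl(d(x,z)+\rho_z\bigr),$$
with $\delta=\infty$ when $P$ is empty. Note that $\delta(x)\le\delta(y)+d(x,y)$. A *scale* is a number $2^iF$ with $i\in\mathbb Z$. The current scale of $x$ is the scale $D$ with $D\le\delta(x)<2D$.

The operation $\mathrm{Open}(z,D)$ sets $\rho_z=D/8$ and removes every center $z'$ with $d(z,z')+\rho_z\le\rho_{z'}$. It reassigns their points to $z$ and adds $z$ to $P$. We will call it only when $\delta(z)\ge D/2$.

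**Theorem 2.1** *The following hold throughout a phase.*

*(a) The function $\delta$ never increases. Neither does $d(x,z)+\rho_z$, where $z$ is the current center of an assigned point $x$.*

*(b) Every $z\in P$ has $\delta(z)=\rho_z$.*

*(c) For any point $c$, at most one $z\in P$ has $d(c,z)\le\rho_z/4$.*

**Proof:** Part (a) follows from the removal rule and the triangle inequality. Let $z,z'\in P$, with $z'$ opened later. The condition for opening $z'$ and the survival of $z$ give
$$d(z,z')+\rho_z\ge4\rho_{z'},\qquad d(z,z')+\rho_{z'}>\rho_z.$$
These imply (b). If $d(z,z')\le(\rho_z+\rho_{z'})/4$, the first gives $\rho_{z'}\le\rho_z/3$ and the second gives $\rho_{z'}>3\rho_z/5$. This contradiction proves (c). $\Box$

**Algorithm Phase($F$)** For each arriving point $x$:

1. If $\delta(x)\ge2F$, call $\mathrm{Open}(x,F)$.
2. Perform $\tau$ *trials*. In each, let $D\le F$ be the current scale of $x$, draw $U$ uniformly from $[0,1]$, and call $\mathrm{Vote}(x,D)$ if $U\le D/F$.
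3. Assign $x$ to a center attaining $\delta(x)$. If $|P|>2k$, end the phase.

### 2.2 A Voting Strategy

Votes are collected in a table of *candidates*, initially empty. A candidate is a stored point $y$ with a fixed scale $D$, a level $j\in\{0,\dots,h-1\}$, an age, and a list of vote identifiers. It is *active* if its age is less than $q^j$. Its *inner* and *outer* balls are centered at $y$ and have radii
$$(4j+2)\eta D\qquad\text{and}\qquad(4j+4)\eta D.$$
Both radii are at most $D/64$. After every Open, we delete each candidate $y$ whose scale $D$ satisfies $\delta(y)<D/2$.

**Algorithm Vote($x,D$)**

1. The *rank* of this vote is the highest level of an active candidate of scale $D$ whose inner ball contains $x$. If there is none, the rank is $-1$.
2. If the rank is $-1$, create a candidate at $x$ with scale $D$, level 0, age 0, and an empty list. The vote is *spent at level* 0.
3. Otherwise append the vote to the list of every candidate, active or not, that has scale $D$, has level at least the rank, and contains $x$ in its outer ball. If some candidate of level $j$ now lists $q^{j+1}$ votes, choose one such candidate $y$ and promote it:
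   - Its listed votes are *spent at level* $j+1$ and are erased from all lists.
   - Its level becomes $j+1$ and its age becomes 0.
   - If $j+1=h$, remove it from the table and call $\mathrm{Open}(y,D)$.
4. While the table holds $600qk$ candidates, perform a *tick*: increase all ages by one, and delete each candidate of level $j$ whose age is $2q^j$.

We call a creation or a promotion a *rise*. A rise to level $i$ spends exactly $q^i$ votes, and no vote is spent twice. A promotion spends the current vote, so afterwards every list is again below its threshold.

Every center $z$ opened while $x$ is processed lies within $\rho_z/4$ of $x$. By Theorem 2.1(c), each point therefore increases $|P|$ by at most one, and $|P|\le2k+1$.

Candidates are always compared with original points. This is why the radii grow additively with the level. A similar observation underlies the offline algorithm of [10].

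### 2.3 Counting the Votes

Fix any nonempty set $C^*$ of at most $k$ points. For $c\in C^*$ and a scale $D$, the *class* $\kappa=(c,D)$ consists of the votes of scale $D$ cast from the ball $K$ of radius $\eta D$ about $c$. Classes may overlap. A vote in no class is a *stray*. Let $v_\kappa$ be the number of votes in $\kappa$, and let $\beta$ be the number of strays. We will show that each class receives $O(\tau)$ votes, apart from a total excess of $O(\beta)$.

We need a simple counting device. Consider a sequence of events with levels in $\{0,\dots,j\}$. An event of level $i$ *shadows* a later event of level at most $i$ if fewer than $q^i$ ticks separate them. Going through the events in order, call an event a *leader* if no earlier leader shadows it.

**Theorem 2.2** *If the events span at most $w$ ticks, the sum of $q^{\mathrm{level}}$ over the leaders is at most $2(w+q^j)$.*

**Proof:** Split the leaders into maximal runs of strictly increasing level. A run ending at level $i$ contributes at most $2q^i$. Unless it is the last run, at least $q^i$ ticks pass before the next run begins. $\Box$

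Fix a class $\kappa=(c,D)$. Its *window* is the time interval during which $D/4\le\delta(c)<4D$. Let $\ell_\kappa$ be the number of ticks in the window. All votes of $\kappa$ are cast in the window.

Call a candidate of scale $D$ *near* if it is within $D/32$ of $c$. Every candidate of scale $D$ whose outer ball meets $K$ is near. While a near candidate $y$ is in the table we have $D/2\le\delta(y)<2D$, so its whole life lies in the window. If it leaves the table for any reason other than age, then $\delta(y)<D/2$. In that case $\delta<D$ on $K$, and $\kappa$ receives no further votes.

The radii were chosen to give the following two facts.

**(F1)** *After a rise to level $i$ that spends a vote of $\kappa$, no vote of $\kappa$ with rank less than $i$ is cast until $q^i$ ticks have passed.*

If $i=h$, the class receives no more votes. Otherwise, since $K$ has diameter at most $2\eta D$, the candidate's new inner ball contains $K$. The candidate stays active at level at least $i$ for $q^i$ ticks, unless the class stops receiving votes.

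**(F2)** *Suppose a vote of $\kappa$ has rank $i\ge0$. Consider it together with the later votes of $\kappa$ that have rank in $\{0,\dots,i\}$ and are cast before $q^i$ ticks have passed. At most $q^{i+1}$ of these are unspent at any one time.*

Let $y$ be the candidate that determined the first vote's rank. Its outer ball contains $K$, and it is too young to expire during these ticks. While it remains at level $i$, it lists all the votes in question. If it is promoted, its inner ball contains $K$ and it is active for the rest of these ticks, so no more such votes are cast. None are cast either if it leaves the table early. Thus, whenever such a vote is cast, all the unspent ones are in the list of $y$.

**Theorem 2.3** *For every class $\kappa$ and $0\le j\le h$:*

*(a) Of the votes of $\kappa$ with rank in $\{0,\dots,j\}$ cast during a period of at most $w$ ticks, at most $2q(w+q^j)$ are unspent at its end.*

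*(b) At most $24(\ell_\kappa+q^j)$ votes of $\kappa$ are spent at levels at most $j$.*

**Proof:** For (a), take the votes as events and their ranks as levels. Every vote is a leader or is shadowed by one. Now apply (F2) and Theorem 2.2.

For (b), take as events the rises that spend a vote of $\kappa$, with levels above $j$ reduced to $j$. They span at most $\ell_\kappa$ ticks. Suppose an event $e$ spends a vote of $\kappa$ at level $i\le j$. Charge the vote to a leader $e^*$ that equals or shadows $e$, and let $i^*\ge i$ be the level of $e^*$. The vote has rank less than $i$, so by (F1) it was not cast after $e^*$.

If $i=0$, this forces $e=e^*$, which accounts for one vote. If $i\ge1$, the vote stayed in the list of a candidate of level $i-1$ until $e$. It was therefore cast at most $2q^{i-1}$ ticks before $e^*$, and it is unspent just before $e^*$. By (a), there are at most $6q^i$ such votes.

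Summing over $i\le i^*$, the leader is charged at most $12q^{i^*}$ votes. Theorem 2.2 completes the proof. $\Box$

**Theorem 2.4** *At every moment of a phase, whatever the random choices,*
$$\sum_\kappa\max(0,\,v_\kappa-26\tau)\le10\beta.$$

**Proof:** Let $N$ be the number of ticks so far. A tick lies in at most four windows for each $c$, so $\sum_\kappa\ell_\kappa\le4kN$. Let $\lambda_y$ be the number of ticks at which candidate $y$ was present. Ticks occur only when the table is full, so $\sum_y\lambda_y=600qkN$.

A candidate whose highest level is $j$ has $\lambda_y\le\sum_{i\le j}2q^i\le4q^j$. For each $y$ with $\lambda_y\ge1$, let $i\ge0$ be least such that $4q^i\ge\lambda_y$. Then $y$ rose to level $i$, and $q^i\le q\lambda_y$. Pay for $\lambda_y$ by charging 4 to each vote spent in that rise. No vote is charged twice.

If a charged vote belongs to $\kappa$, then $y$ is near, so $\lambda_y\le\ell_\kappa$ and $q^i\le q\ell_\kappa$. By Theorem 2.3(b), at most $24(1+q)\ell_\kappa\le36q\ell_\kappa$ votes of $\kappa$ are charged. Hence
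$$600qkN\le4\beta+4\cdot36q\cdot4kN,$$
which gives $qkN\le\beta/6$.

Adding spent and unspent votes, Theorem 2.3 gives
$$v_\kappa\le24(\ell_\kappa+\tau)+2q(\ell_\kappa+q^{h-1})\le26\tau+14q\ell_\kappa.$$
The total excess is at most $56qkN\le10\beta$. $\Box$

## 3 The Cost of a Phase

We now pass from votes to distances. Fix $F$, the set $C^*$, and a sequence of at most $n$ points. Run the phase until it ends or the sequence is exhausted.

Let $c(x)$ be a nearest point of $C^*$ to $x$, and let $r_x=d(x,c(x))$. Write $R$ for the sum of $r_x$ over the points processed so far. The *error* of the phase is the total distance from these points to their current centers. By Theorem 2.1(a), each point contributes less than $2F$ to the error.

### 3.1 From Votes to Points

Imagine that all the numbers $U$ are drawn in advance. *Mark* a trial of $x$ if $U\le r_x/(\eta F)$, and mark a point if one of its trials is marked. Let $\mu$ be the number of marked trials so far. A stray has $r_x>\eta D$, so its trial is marked. Thus $\beta\le\mu$.

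We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $e^\theta$ with probability at most $e^{-\theta}$. Apply it to $\exp(\mu-2\sum p)$, where the sum runs over the marking probabilities of the trials so far. With probability at least $1-e^{-T}$, after every point,
$$\mu\le512h\tau R/F+T.\tag{2}$$

Order $C^*$ by farthest-first traversal [12]. Let $\gamma(c)$ be the distance from $c$ to its predecessors, with $\gamma=\infty$ for the first point. For a scale $G$, let $N_G=\{c:\gamma(c)>\eta G/16\}$. Every $c\in C^*$ is within $\eta G/16$ of some point of $N_G$; fix one and call it $\pi_G(c)$.

A *probe* is a pair $(u,G)$ with $u\in N_G$. A trial of $x$ at scale $D$ *belongs* to this probe if
$$\pi_G(c(x))=u,\qquad r_x\le\eta G/16,\qquad D\ge G/4.$$
Any vote cast by such a trial is in the class $(u,D)$. The *load* of the probe is $G/F$ times the number of trials so far that belong to it. For a set $A$ of probes, $L(A)$ denotes the sum of their loads.

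**Theorem 3.1** *Condition on which trials are marked, and fix a finite set $A$ of probes and $\theta>0$. With probability at least $1-e^{-\theta}$, at all times*
$$L(A)\le32\,(26\tau|A|+10\mu+\theta).$$

**Proof:** Give a trial of scale $D$ the value $a=\sum G/(8D)$, summed over the probes of $A$ to which it belongs. It belongs to at most one probe for each $G\le4D$, so $a\le1$. The value is determined before the trial. Let $X$ be the total value of the trials that have voted.

If $a>0$, then $r_x/(\eta F)\le D/(4F)$. So the trial votes with conditional probability at least $D/(2F)$, whether it is marked or not. Since $1-e^{-a}\ge a/2$, the trial multiplies $e^{-X}$ by at most $\exp(-aD/(4F))$ in conditional expectation. The sum of $aD/(4F)$ over the trials is $L(A)/32$. Thus $\exp(L(A)/32-X)$ is a supermartingale, and $L(A)\le32(X+\theta)$ at all times with the stated probability.

Finally,
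$$X\le\sum_{(u,G)\in A}\ \sum_{D\ge G/4}\frac{G}{8D}\,v_{(u,D)}.$$
The coefficients sum to at most 1 for each probe, and also to at most 1 for each class. By Theorem 2.4, $X\le26\tau|A|+10\beta$. $\Box$

### 3.2 The Error

The function $\delta$ may pass through many scales near each point of $C^*$, and we cannot afford a probe for each of them. The next proof shows that at any one time few probes matter.

**Theorem 3.2** *With probability at least $1-k(\log n+5)e^{-T}$, both of the following hold.*

*(a) After every point, the error is $O(h(R+kF))$.*

*(b) If the sum of $r_x$ over the entire sequence is at most $kF/4000$, the phase does not end.*

**Proof:** For (a), we first bound the loads of three kinds of probes and then show that they account for the error.

*Probes determined by $C^*$.* Let $A_0$ consist of the probes $(u,G)$ for which another point $u'\in N_G$ is within $5G$ of $u$. Either $\gamma(u)\le10G$, or else $\gamma(u')\le5G$ and $u$ is the only point with $\gamma>10G$ within $5G$ of $u'$. So $|A_0|$ is at most twice the number of pairs $(c,G)$ with $\eta G/16<\gamma(c)\le10G$. This is $O(k\log(1/\eta))=O(kh)$. Except with probability $e^{-T}$, at all times
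$$L(A_0)=O(hT+\mu).\tag{3}$$

*Probes determined by marked centers.* With a point $z$ associate the at most three probes $(\pi_G(c(z)),G)$ for which $G/2\le r_z\le3G$. Apply Theorem 3.1 to the probes associated with each nonempty set of marked points. Use $\theta=T+2i$ if the last member of the set is the $i$th marked point. The failure probabilities sum to at most $e^{-T}\sum_i2^{i-1}e^{-2i}\le e^{-T}$.

Let $A_1$ be the set of probes associated with the marked points currently in $P$. There are at most $2k+1$ such points, and $i\le\mu$. Therefore
$$L(A_1)=O(T+\mu).\tag{4}$$

*Probes at the current scales.* Let $n_c$ count the points so far with $c(x)=c$. We claim that
$$\sum_cn_c\,\delta(c)=O\bigl(hR+kF+F\mu/\tau\bigr).\tag{5}$$
Let $m_c$ be $n_c$ rounded down to a power of two, or 0 if $n_c=0$. The vector $(m_c)$ takes at most $k(\log n+1)$ nonzero values, all determined by the sequence. For each of them, and each vector $(i_c)$ of nonnegative integers, consider the probes
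$$(\pi_G(c),G)\quad\text{with }G=2^{i_c}F/m_c,\quad\text{for those $c$ with }i_c,m_c\ge1.$$
Apply Theorem 3.1 to this set with $\theta=T+\sum_c(i_c+1)$. The failure probabilities sum to at most $k(\log n+1)e^{-T}$.

Now fix a moment, and for each $c$ with $n_c\ge1$ let $G_c$ be its current scale. If $G_c\le F/m_c$, then $n_c\delta(c)\le4F$. If at least half of the points of $c$ have $r_x>\eta G_c/16$, then $n_c\delta(c)$ is at most $64/\eta$ times the sum of their $r_x$. In these two cases put $i_c=0$.

For each remaining $c$, write $G_c=2^{i_c}F/m_c$ with $i_c\ge1$. At least $n_c/2$ of its points have $r_x\le\eta G_c/16$. Such a point has had $\delta(x)\ge G_c/2$ throughout, so all its trials belong to $(\pi_{G_c}(c),G_c)$. The load bound gives
$$\frac\tau2\sum_{c:\,i_c\ge1}2^{i_c}\le O(T+\mu)+32\sum_ci_c.$$
Since $32i\le2^i/4+O(1)$, we get $\tau\sum_{i_c\ge1}2^{i_c}=O(T+\mu)$. Each remaining $c$ has $n_c\delta(c)\le4\cdot2^{i_c}F$, and (5) follows.

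*Accounting for the error.* Let $x$ have current center $z$, and put $e=d(x,z)$ and $c=c(x)$. The points with $e\le32r_x/\eta$ contribute $O(hR)$.

For any other point, let $G$ be the scale with $G\le e<2G$. Then $r_x\le\eta G/16$. By Theorem 2.1(a), $\delta(x)\ge e$ held at every trial of $x$. So all $\tau$ of its trials belong to $(u,G)$, where $u=\pi_G(c)$, and $e$ is at most $2F/\tau$ times their contribution to the load.

Let $u'=\pi_G(c(z))$. Since $d(c,c(z))\le2d(c,z)\le2(e+r_x)$, we have $d(u,u')\le5G$. If $u'\ne u$, then $(u,G)\in A_0$. If $u'=u$, then $d(c,c(z))\le\eta G/8$, and so
$$G/2\le r_z\le d(c,z)\le3G.$$
If in addition $z$ is marked, then $(u,G)\in A_1$.

In the remaining case $u'=u$ and $z$ is unmarked. Say $z$ was opened at scale $D$. Then $r_z\le\eta D$, because either $z$ became a candidate through its own unmarked vote of scale $D$, or it was opened in Step 1 with $D=F$ and has an unmarked trial. Hence $\rho_z\ge32r_z\ge16G$. By Theorem 2.1(b),
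$$\delta(c)\ge\rho_z-3G>e.$$

The error is therefore at most
$$O(hR)+\frac{2F}\tau\bigl(L(A_0)+L(A_1)\bigr)+\sum_cn_c\delta(c).$$
By (2)–(5), this is $O(h(R+kF))$, which proves (a).

For (b), call an opening $(z,D)$ *false* if $r_z>D/32$. By Theorem 2.1(c), the phase can end only after more than $k$ false openings. A false opening in Step 1 has $r_z>F/32$, so there are fewer than $k/2$ of those. Each other false opening spends $\tau$ votes cast within $D/64$ of $z$. Their trials satisfy $U\le D/F<64r_x/F$.

Over the entire sequence, the number of trials with $U<64r_x/F$ is a sum of independent indicators with mean at most $0.016\,T$. By the Chernoff bound, it reaches $T/2$ with probability at most $(0.032e)^{T/2}\le e^{-T}$. Adding up the failure probabilities finishes the proof. $\Box$

## 4 The Full Algorithm

It remains to choose the prices and combine the phases. We raise the price geometrically, as in [7], and recluster weighted centers, as in [13]. We use any deterministic constant-factor algorithm for weighted metric $k$–Median, such as that of [16].

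We also use a fact from Section 2.1 of [13], which follows from the triangle inequality. Suppose the points have cost at most $R^*$ with respect to some $k$ centers, and are moved a total distance at most $E$ to weighted representatives. Then some $k$ of the representatives cluster the weighted set at cost at most $2(R^*+E)$. So the offline solution costs $O(R^*+E)$, both on the weighted set and on the original points.

**Algorithm Track($q,h$)**

1. Set $Q=\emptyset$ and $F_0=0$. In phase 0, store the distinct points in $P$, with their multiplicities, until there are $k+1$ of them.
2. When phase $j$ ends, cluster $Q\cup P$ into $k$ weighted centers, which become the new $Q$. Let $S_j$ be the total cost of these clusterings over phases $0,\dots,j$.
3. Empty $P$ and the table. Run Phase($F_{j+1}$) with $F_{j+1}=\max(2F_j,\,S_j/(kh))$, and return to Step 2 when it ends.
4. To produce an answer at any time, run the offline algorithm on $Q\cup P$.

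The algorithm uses fewer than $610qk$ cells. Let $R^*_t$ be the optimum cost of the first $t$ points when the centers may come from the whole stream. Then $R^*_t\le\mathrm{OPT}_t$, and $R^*_t$ is nondecreasing.

**Theorem 4.1** *Let $k\le n$ and fix $t\le n$. With probability $1-O(k\log^2n)\,e^{-T}$, every answer up to time $t$ has cost $O(hR^*_t)$.*

**Proof:** Stop the stream at time $t$, and let $C^*$ attain $R^*=R^*_t$. Answers given while there are at most $k$ distinct points have cost zero, so assume $R^*>0$.

Phases with price below $R^*/n$ have total error at most $2R^*$. Prices at least double, so only $O(\log n)$ phases have price between $R^*/n$ and $4000R^*/k$. Apply Theorem 3.2 to these phases and to the first phase with a larger price, conditioning each time on the history before the phase. With the stated probability, all its conclusions hold. In particular, every completed phase has $kF\le4000R^*$.

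Consider any moment after phase 0, and let $j$ be the last completed phase. The phases process disjoint points and their prices grow geometrically, so the completed phases have total error $O(hR^*)$. Also $S_{j-1}\le khF_j=O(hR^*)$, where $S_{-1}=0$.

Before the clustering that ended phase $j$, the points had therefore moved a total distance $O(hR^*)$. That clustering thus cost $O(hR^*)$. It follows that $S_j=O(hR^*)$ and $kF_{j+1}=O(R^*)$. So the current phase also has error $O(hR^*)$, the total movement is $O(hR^*)$, and so is the cost of the answer. $\Box$

**Theorem 4.2** *Let $n\ge16$, $k\le n$, and $s\ge1220k$. With $s$ cells, every stream can be tracked with factor $O(1+\log^+(\Lambda/k)/\log(s/k))$:*

*(a) with $\Lambda=\log n$ and probability at least $1-1/n$;*

*(b) with $\Lambda=\log\log n$ and probability at least $1-1/\log n$, if $k=1$ or if the aspect ratio is at most a fixed power of $n$.*

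**Proof:** Let $\tau_0=\lceil C(1+\Lambda/k)\rceil$ for a large constant $C$. Take
$$q=\min\bigl(\lfloor s/(610k)\rfloor,\ \tau_0\bigr),\qquad h=\lceil\log_q\tau_0\rceil.$$
Then $h$ has the claimed order and $T\ge C(k+\Lambda)$. For (a), apply Theorem 4.1 at every $t$.

If the aspect ratio is polynomial, the positive values of $R^*_t$ fall into $O(\log n)$ ranges of the form $[2^i,2^{i+1})$. Apply Theorem 4.1 at the last time of each range.

If $k=1$, apply it at the powers of two, and keep the answer unchanged in between. Let $z$ be the answer at time $t$, with cost at most $\alpha R^*_t$. Let $c$ be optimal at a time $t'\in[t,2t)$. Summing the triangle inequality over the first $t$ points gives $t\,d(z,c)\le(\alpha+1)\mathrm{OPT}_{t'}$. Hence $z$ costs at most $(2\alpha+3)\mathrm{OPT}_{t'}$ at time $t'$. $\Box$

With these parameters $q$ and $\tau$ are polylogarithmic in $n$. The bookkeeping takes $O(qk\tau)=k\,\mathrm{polylog}(n)$ words. The time per point is also $k\,\mathrm{polylog}(n)$, apart from calls to the offline algorithm on $O(k)$ points.

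## 5 Lower Bounds

We now show that Theorem 4.2 cannot be improved by more than a constant factor. The algorithm may use unlimited time and bookkeeping, and may even name points it no longer stores.

We first construct a small family of short inputs, one of which defeats any given deterministic algorithm. A random member of the family then defeats a randomized algorithm with noticeable probability, and a long stream has room for many attempts.

### 5.1 A Small Family of Hard Blocks

Let $s\ge k$, and fix integers $g\ge1$, $H\ge2$, and $M\ge92$. Put
$$B=\lceil Ms/g\rceil,\qquad m=MB^{H-1},\qquad\Gamma=gHm.$$
We will have $g\le k$, so $B\ge M$.

A *block* consists of $g$ groups at mutual distance $\Gamma$. Each group has $B$ *spare* locations and $m$ *main* locations. All the spares arrive first. Then come $m$ rounds, and round $i$ presents the $i$th main location of each group. Each location may be presented $w$ times in succession, for some fixed $w\ge1$.

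Inside a group, define a decoy metric $u$. A spare is at distance $H$ from every other location. The main locations of rounds $i$ and $i'$ are at distance
$$\min\bigl(H,\ \lceil\log_B(1+|i-i'|)\rceil\bigr).$$
This is a metric because $1+a+b\le(1+a)(1+b)$ for $a,b\ge0$.

A member of our family $\mathcal F$ is specified by:

- integers $a_x\in\{0,\dots,H-1\}$ for the main locations, with $\sum_xa_x\le gm$;
- at most one *chosen* spare in each group.

Thus $|\mathcal F|\le\binom{2gm}{gm}(B+1)^g\le8^{gm}$.

Set $r=0$ on chosen spares and $r=H$ on the other spares. For a main location $y$, set
$$r(y)=\tfrac12+\max_x\ \max\bigl(0,\ a_x-u(x,y)\bigr),$$
where $x$ ranges over the main locations of the same group. For distinct locations in one group, define
$$d(x,y)=\min\bigl(u(x,y),\ r(x)+r(y)\bigr).$$

We have $|r(x)-r(y)|\le u(x,y)$, and so $r(x)+r(z)\le u(x,y)+r(y)+r(z)$. This proves the triangle inequality when the two sides of a path use different terms of the minimum. The other two cases are immediate. Hence $d$ is a metric, and its nonzero values within a group lie in $[1/2,H]$.

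**Theorem 5.1** *Let a deterministic algorithm with $s$ cells, in any starting state, read a block and then name at most $k$ points. Suppose all distances between the block and earlier points equal $\Gamma$. Then for some $d\in\mathcal F$, counting each location once:*

*(a) every named location of the block has total distance at least $Hm(1-2/M)$ to its own group;*

*(b) one location can be selected from each group so that the total distance from the groups to their selected locations is at most $gm(1/2+21/M)$.*

**Proof:** Run the algorithm with the decoy metric. For a main location $x$, let $t_x$ be the number of rounds at whose end a copy of $x$ is stored. If $x$ is named, use $t_x=m$ instead. Then $\sum_xt_x\le(s+k)m\le2sm$. Put
$$a_x=\max\Bigl(0,\ \min\bigl(H,\lceil\log_B(1+t_x)\rceil\bigr)-1\Bigr).$$
If $a_x\ge1$, then $B^{a_x}\le t_x$. Consequently
$$\sum_xa_x\le\sum_{x:\,a_x\ge1}B^{a_x-1}\le\frac{2sm}B\le\frac{2gm}M.\tag{6}$$
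In each group, if possible, choose a spare that is neither named nor stored when round 1 begins. This is impossible in at most $2s/B\le2g/M$ groups. We have now specified a member $d$ of $\mathcal F$.

We check that $d$ agrees with $u$ on every query made. Suppose main locations $x,y$ of one group are compared, with $x$ arriving first. Their rounds differ by at most $t_x$, so
$$u(x,y)\le a_x+1\le r(x)+r(y).$$
A pair in one group that includes an unchosen spare has distance $H$ in both metrics. A chosen spare is never compared with a main location. So the algorithm behaves identically on $d$.

A named main location $z$ has $r(z)=H-1/2$, and hence $d(z,y)=u(z,y)$ for all main $y$ in its group. This distance equals $H$ for all but at most $2B^{H-1}=2m/M$ of them. A named spare is at distance $H$ from all of them. This proves (a).

For $j<H$, at most $2B^j$ main locations are within decoy distance $j$ of a given one. Therefore, when $a_x\ge1$,
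$$\sum_y\max\bigl(0,\ a_x-u(x,y)\bigr)\le\sum_{j=0}^{a_x-1}2B^j\le4B^{a_x-1}.$$
By (6), the sum of $r$ over the main locations is at most $gm/2+8gm/M$. The spares add at most $gBH\le2gm/M$. So the sum of $r$ in each group is $m/2$ plus a nonnegative excess, and the excesses total at most $10gm/M$.

In a group with a chosen spare, select that spare. Its total distance to the group is at most the group's sum of $r$. In any other group, select a location minimizing $r$, at a cost of at most twice that sum. The total is at most
$$\frac{gm}2+\frac{2g}M\cdot\frac m2+2\cdot\frac{10gm}M,$$
which proves (b). $\Box$

### 5.2 Repeating the Block

To repeat the experiment, we must make the past irrelevant. With two or more centers we can enlarge the distances, so that the whole past looks like a single cluster. With one center we must instead outweigh the past, which leaves room for far fewer attempts. This is the source of the two values of $\Lambda$.

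**Theorem 5.2** *Let $s\ge k$, let $H\ge2$ and $M\ge92$ be integers, and let $\alpha=2H(1-46/M)$. Consider either of the settings*

*(a) $k\ge2$, $g=k-1$, and $\Lambda=\log n$;*

*(b) $k\ge1$, $g=k$, and $\Lambda=\log\log n$.*

*Suppose that*
$$gM\lceil Ms/g\rceil^{H-1}\le\Lambda/6.\tag{7}$$
*Then every randomized algorithm with $s$ cells tracks some stream of length $n$ with factor $\alpha$ with probability only $o(1)$, where the $o(1)$ depends on $n$ alone. In setting (b), the stream has aspect ratio at most $(\log\log n)^2$. In setting (a), there is also a stream on which the final answer costs more than $\alpha\,\mathrm{OPT}_n$ with probability at least $n^{-1/2}$.*

**Proof:** Condition (7) says that $gm\le\Lambda/6$, so $|\mathcal F|\le2^{\Lambda/2}$. A block has at most $2gm$ locations. We concatenate $J$ blocks drawn independently and uniformly from $\mathcal F$, and pad the end of the stream with repetitions.

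In setting (a), begin with a single point, and take $w=1$ and $J=\lfloor(n-1)/(2gm)\rfloor$. Multiply the distances in block $j$ by $\sigma_j=(nM\Gamma)^j$, and place the block at distance $\Gamma\sigma_j$ from all earlier points. This defines a metric. Measure costs at the end of block $j$ in units of $\sigma_j$. The points then form $k$ *parts* at mutual distance $\Gamma$, namely the $g$ groups and the past. Any one point of the past serves the whole past at cost at most $1/M$.

In setting (b), place all groups of all blocks at mutual distance $\Gamma$. Let $W=4M\Gamma$, use $w=W^{j-1}$ in block $j$, and take $J=\lfloor\log n/\log W\rfloor$. The total length is at most $4gmW^{J-1}\le n$, and the aspect ratio is at most $2\Gamma\le2(gm)^2$. Measure costs at the end of block $j$ in units of $w$. The $k$ parts are now the groups of this block. The past has at most $4gmw/W$ points, so any point of the block serves it at cost at most $gm/M$.

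Fix the algorithm's random bits and the first $j-1$ blocks. With probability at least $2^{-\Lambda/2}$, block $j$ is the one supplied by Theorem 5.1. In that case the optimum is at most $gm(1/2+22/M)$. If the answer misses one of the $k$ parts, it costs at least $\Gamma=gHm$. Otherwise it has exactly one point in each part, and it costs at least $gHm(1-2/M)$. The ratio is at least
$$2H\cdot\frac{M-2}{M+44}>\alpha.$$

So the algorithm survives all the blocks with probability at most $\exp(-J2^{-\Lambda/2})$. In (a), $J2^{-\Lambda/2}=\Omega(\sqrt n/\log n)$. In (b), $W\le4(gm)^3\le(\log\log n)^3$, so $J2^{-\Lambda/2}=\Omega(\sqrt{\log n}/\log\log\log n)$. Averaging over the blocks gives one fixed stream on which the success probability is $o(1)$.

For the last claim, use copies of a single point followed by one random block that ends at time $n$. $\Box$

We can now state the explicit thresholds and the full trade-off.

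**Theorem 5.3** *Fix an integer $H\ge2$ and a constant $\alpha<2H$. Let $\Lambda=\log n$ if $k\ge2$, and $\Lambda=\log\log n$ if $k=1$. An algorithm with $s\ge k$ cells that tracks every stream with factor $\alpha$ with probability at least $2/3$ must have*
$$s=\Omega\bigl(k(\Lambda/k)^{1/(H-1)}\bigr).$$
*In particular, every fixed factor below 4 requires $\Omega(\Lambda)$ cells.*

**Proof:** Choose a constant $M\ge92$ with $2H(1-46/M)\ge\alpha$. For large $n$, condition (7) must fail. Solve for $s$, using $k/2\le g\le k$. $\Box$

**Theorem 5.4** *Let $n\ge16$, $k\le n$, and $s\ge1220k$. The best factor with which a randomized algorithm with $s$ cells can track every metric stream of length $n$ with probability at least $2/3$ is*
$$\Theta\!\left(1+\frac{\log^+(\Lambda/k)}{\log(s/k)}\right),$$
*where $\Lambda=\log n$ for $k\ge2$ and $\Lambda=\log\log n$ for $k=1$. For streams of aspect ratio at most $n^c$, with $c\ge1$ fixed, the same holds with $\Lambda=\log\log n$ for every $k$.*

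**Proof:** The upper bounds are Theorem 4.2. For the lower bounds, we may assume that the displayed expression exceeds a large constant, since the factor is always at least 1. Then $n$ is large as well.

Take $M=92$, so that $\alpha=H$ and $B\le185s/k\le(s/k)^9$. Condition (7) holds for
$$H=1+\left\lfloor\frac{\log(\Lambda/(552k))}{9\log(s/k)}\right\rfloor,$$
which is at least 2 and has the required order. Apply Theorem 5.2(a) when $k\ge2$ and the aspect ratio is unrestricted, and Theorem 5.2(b) otherwise. $\Box$
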